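# A SHORT PROOF THAT RICCI CURVATURE SEPARATES COMMUNITIES IN LARGE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large graphs are often studied through subsamples, which can easily lose small communities. The ORG-sub algorithm of Wu et al. (2023) addresses this by following the gradient of Ollivier Ricci curvature. It rests on a theorem about stochastic block models: the curvature drop from a within-community edge to a between-communities edge exceeds every curvature difference inside the community. We give a one-page proof. In place of a random matching built at every edge, it uses one global fact, that any two moderately large node sets are joined by an edge. A three-line calculation then shows that the curvature gap is positive. For fixed edge probabilities, this proves the whole theorem without its side conditions. For probabilities that vary with the graph size, we show that a lower bound on the gap is necessary and determine its order.

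## 1 INTRODUCTION

Many networks are too large for the procedures that estimate their number of communities. Running such a procedure on a subgraph saves time, provided that the subgraph contains every community. Wu et al. (2023) proposed to steer the sampler with Ollivier Ricci (OR) curvature (Ollivier, 2009; Lin et al., 2011). Their main result, Theorem 3.3 of their paper, says that in a stochastic block model (SBM) the steepest change of curvature leads out of the current community.

**Curvature through matchings.** The existing proofs follow the analysis of Erdős–Rényi graphs by Lin et al. (2011). For each edge, one conditions on the two neighborhoods, finds a large matching between them, and converts it into a transportation plan with a correction for unequal degrees. Bhattacharya & Mukherjee (2015) also use matchings for Erdős–Rényi graphs.

Wu et al. import the conversion lemma, derive three separate curvature bounds, and compare them under two side conditions. The closest later work is Kotharkar (2026, Section 3), which treats two equal communities. It uses Kantorovich duality, a four-part coupling, size estimates for the exclusive neighborhoods, and Hall's theorem with a union bound over two ranges.

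**Curvature through one global property.** We push mass greedily along edges until no move is left. The nodes that still hold mass then have no edge to the nodes that still need it. In an SBM, one of two such sets must be small, and a one-line union bound shows this for the whole graph at once. The proof therefore needs no conditioning, duality, matching theorem or degree correction. One estimate covers both kinds of edges, and it is accurate enough to make the side conditions unnecessary. The only substantive tool quoted is Chernoff's inequality.

Several ingredients are known. The upper bound on curvature by common neighbors appears in Lin et al. (2011) and Jost & Liu (2014). Matching greedily and sending the remainder along paths of length three is also an idea of Lin et al. (2011). It is folklore that a maximal matching leaves two sets with no edge between them, a *bipartite hole* in the terminology of McDiarmid & Yolov (2017). Our contribution is to apply this observation directly to the masses and to combine it with a sharp bound on the gap.

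The complete proof is Appendix A. Appendices B and C examine the limits of the original statements and are not used in it.

## 2 PRELIMINARIES

### 2.1 NOTATIONS AND THE MODEL

Let $\delta(x)$ be the neighborhood of a node $x$, and put $d_x=|\delta(x)|$ and $d_{xy}=|\delta(x)\cap\delta(y)|$. For an edge $e$, let $\Delta(e)$ be the set of other edges that share a node with $e$.

The SBM has a fixed number $M\ge2$ of communities $B_1,\dots,B_M$, of sizes $n_i=\pi_i n$, where $\pi_i\to r_i\in(0,1)$. Pairs of nodes are joined independently. The probability is $P_{ii}=p_i$ inside $B_i$ and $P_{ij}=q$ for $i\ne j$, where $0<q<p_i\le1$. These are $p_{in}^{(i)}$ and $p_{out}$ in Wu et al., and they may depend on $n$. Define

$$D_i=\sum_l\pi_lP_{il},\qquad Q_{ij}=\sum_l\pi_lP_{il}P_{jl},\qquad K_{ij}=\frac{Q_{ij}}{\max(D_i,D_j)}.$$

For distinct $x\in B_i$ and $y\in B_j$, we have $\mathbb E d_x=nD_i+O(1)$ and $\mathbb E d_{xy}=nQ_{ij}+O(1)$. The error scales are

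$$\varepsilon=\sqrt{\frac{\ln n}{n}},\qquad \eta=\varepsilon+\frac{\ln n}{nq^2}.$$

Throughout, $n$ is large. Outside Appendix B, implied constants depend only on $r_1,\dots,r_M$.

### 2.2 OLLIVIER RICCI CURVATURE

The Wasserstein distance $W(\mu,\nu)$ is the least cost of moving $\mu$ onto $\nu$, where each unit of mass pays the graph distance it travels. Let $\lambda_x$ be the uniform distribution on $\delta(x)$. For $\alpha\in[0,1)$, put $m_x=\alpha\mathbf 1_x+(1-\alpha)\lambda_x$. The OR curvature of an edge $(x,y)$ and its normalized form are

$$\kappa(x,y)=1-W(m_x,m_y),\qquad \bar\kappa(x,y)=\frac{\kappa(x,y)}{1-\alpha}.$$

Wu et al. take $\alpha=1/2$. Our bounds on $\bar\kappa$ are uniform in $\alpha$, so they also apply to the Lin–Lu–Yau limit $\alpha\to1$. We compare $\bar\kappa$ with the overlap

$$t_{xy}=\sum_v\min\{\lambda_x(v),\lambda_y(v)\}=\frac{d_{xy}}{\max(d_x,d_y)}.$$

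## 3 CURVATURE GRADIENT AND COMMUNITY STRUCTURE

### 3.1 ASYMPTOTIC RESULTS IN SBM

**Lemma 3.1** (Curvature and overlap). *Suppose that any two disjoint sets of $h$ nodes in a graph are joined by an edge. Then every edge $(x,y)$, with $d=\min(d_x,d_y)$, satisfies*

$$t_{xy}-\frac{2h}{d}\le\bar\kappa(x,y)\le t_{xy}+\frac2d.$$

**Lemma 3.2** (Curvature in SBM). *Suppose that $q\ge\varepsilon$. With probability $1-O(n^{-4})$, for all $i,j$, including $i=j$, every edge $(x,y)$ with $x\in B_i$ and $y\in B_j$ satisfies*

$$\bar\kappa(x,y)=K_{ij}+O(\eta).$$

**Lemma 3.3** (Curvature gap). *For $i\ne j$,*

$$\gamma_{ij}:=K_{ii}-K_{ij}\ge\frac{\pi_i(p_i-q)^2}{D_i},$$

*with equality when $D_i=D_j$.*

Thus the curvature of an edge is nearly determined by the communities of its ends, and the within-community value is the higher one.

**Theorem 3.4** (Curvature gradient theorem). *There is a constant $C$ such that, if $i\ne j$ and $\gamma_{ij}\ge C\eta$, then with probability $1-O(n^{-4})$,*

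$$|\kappa(e)-\kappa(e')|<\kappa(e)-\kappa(e^*)\tag{1}$$

*for all edges $e,e'$ inside $B_i$ and all edges $e^*$ between $B_i$ and $B_j$.*

*In particular, for any fixed probabilities $0<q<p_1,\dots,p_M$, almost surely (1) holds for all large $n$, all $i\ne j$ and all such edges.*

### 3.2 RELATION TO THE ORIGINAL STATEMENT

Taking $e',e^*\in\Delta(e)$ and maximizing over $e'$ gives the conclusion of Theorem 3.3 of Wu et al. That theorem assumes logarithmic lower bounds on the expected degrees and co-degrees, together with

$$\max_l p_l<\frac{p_i}{\pi_i+\pi_j},\qquad p_i<\frac{q(1-\pi_i)(1+\pi_i+\pi_j)}{1-(\pi_i+\pi_j)(1-2\pi_i)},\qquad q^2\le\frac{(n_i-1)\ln n}{n\ln n_i}.\tag{2}$$

**Fixed probabilities.** Theorem 3.4 needs none of these assumptions. In particular, it covers $M=2$, where the first condition in (2) cannot hold.

**Varying probabilities.** The two terms of $\eta$ are no larger than the error terms in equations (4) and (6) of Wu et al. Their proof compares $K_{ii}$ with $(\pi_i+\pi_j)\max_l p_l+(1-\pi_i-\pi_j)q$, which is at least $Q_{ij}/q\ge K_{ij}$. Its margin is therefore at most $\gamma_{ij}$. So Theorem 3.4 applies whenever their margin dominates their error terms.

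Some condition on the gap is unavoidable. Three equal communities with $q=1/4$ and $p_i=1/4+1/n$ satisfy all the original hypotheses, yet the conclusion fails with probability tending to one. This follows from Appendix B, which shows that the transition occurs at gaps of order $\varepsilon$.

## 4 CONSEQUENCES FOR GRAPH SUBSAMPLING

ORG-sub starts from a random edge. From the current edge $e$, it moves to an edge $f\in\Delta(e)$ that maximizes $|\kappa(f)-\kappa(e)|$ and adds the ends of $f$ to the sample $S$. It returns $S$ once $|S|\ge\tilde n$.

**Theorem 4.1** (Expansion to communities).

1. *If $\tilde n/n\to1$, then for large $n$ every returned sample meets every community.*
2. *If $\gamma_{ij}\ge C\eta$ for all $i\ne j$, then with probability $1-O(n^{-4})$ every move from a within-community edge leads to a between-communities edge. For $M=2$, two moves therefore reach both communities.*

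Statement 1 is Theorem 4.1 of Wu et al., read as a statement about the returned subgraph. Statement 2 treats the two-block case considered in their proof. For $M\ge3$, the algorithm as printed can cycle without returning, and no number of moves guarantees that it reaches every community (Appendix C). We do not treat their corollaries on random walks and on estimating $M$.

## 5 CONCLUSION

The curvature gradient theorem follows from three facts. First, curvature is close to neighborhood overlap in any graph whose bipartite holes are small compared with its degrees. Second, overlaps concentrate in an SBM. Third, the within-community overlap exceeds the between-communities overlap by at least a positive multiple of $(p_i-q)^2$. The first fact is deterministic, so it is also available for other network models.

# Appendix

## A PROOF DETAILS

For a sum $Z$ of independent indicators, Chernoff's inequality states that $\Pr(|Z-\mathbb EZ|\ge s)\le2\exp\big(-s^2/(2\mathbb EZ+2s/3)\big)$ (Janson et al., 2000, Theorems 2.1 and 2.8). Hence

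$$\Pr\big(|Z-\mathbb EZ|\ge6\sqrt{L\ln n}\big)\le2n^{-6}\quad\text{whenever }L\ge\max(\mathbb EZ,\ln n).\tag{3}$$

*Proof of Lemma 3.1.* A plan can leave at most $\min\{m_x(v),m_y(v)\}$ in place at a node $v$. These amounts sum to $(1-\alpha)t_{xy}$ over $v\notin\{x,y\}$, and each of $x,y$ contributes at most $(1-\alpha)/d$. All other mass travels distance at least one. This gives the upper bound.

For the lower bound, moving the mass $\alpha$ from $x$ to $y$ shows that $\bar\kappa(x,y)\ge1-W(\lambda_x,\lambda_y)$. To move $\lambda_x$ onto $\lambda_y$, leave their common mass $t_{xy}$ in place. The surplus $(\lambda_x-\lambda_y)_+$ and the deficit $(\lambda_y-\lambda_x)_+$ have disjoint supports. Each has total mass $1-t_{xy}$ and is at most $1/d$ at any node.

While some edge joins a node with surplus to a node with deficit, send as much as possible across it. Each move exhausts a node, so the process stops. The nodes with remaining surplus now have no edge to those with remaining deficit, so one of these two sets has fewer than $h$ nodes. The two remaining totals are equal, and are therefore at most $h/d$. Route this remainder through $x$ and $y$, over distance at most three. Then $W(\lambda_x,\lambda_y)\le1-t_{xy}+2h/d$. $\square$

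*Proof of Lemma 3.2.* Take $h=\lceil4\ln n/q\rceil$. The hypothesis of Lemma 3.1 fails with probability at most

$$n^{2h}e^{-qh^2}\le n^{-2h}\le n^{-4}.$$

For distinct $x\in B_i$ and $y\in B_j$, put $p=\max(p_i,p_j)\ge\varepsilon$. Apply (3) to $d_x$ with $L=np_i$ and to $d_{xy}$ with $L=np^2$. With probability $1-O(n^{-4})$, all nodes and pairs satisfy

$$d_x=nD_i+O(n\varepsilon\sqrt{p_i}),\qquad d_{xy}=nQ_{ij}+O(n\varepsilon p).$$

Since $\pi_ip_i\le D_i\le p_i$ and $\varepsilon/\sqrt{p_i}\to0$, we have $d_x\asymp np_i\ge nq$. Also $Q_{ij}\le p^2$, so $K_{ij}=O(p)$. Consequently $d_{xy}-K_{ij}\max(d_x,d_y)=O(n\varepsilon p)$. Dividing by $\max(d_x,d_y)\asymp np$ gives

$$t_{xy}=K_{ij}+O(\varepsilon).\tag{4}$$

Lemma 3.1 completes the proof, because $h/d=O(\ln n/(nq^2))$. $\square$

*Proof of Lemma 3.3.* Since $D_i=q+\pi_i(p_i-q)$, the definitions give

$$Q_{ij}=qD_j+q(D_i-q),\qquad Q_{ii}=qD_i+q(D_i-q)+\pi_i(p_i-q)^2.$$

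Bound $\max(D_i,D_j)$ below by $D_j$ for the first term of $Q_{ij}$ and by $D_i$ for the second. This yields

$$K_{ij}\le q+\frac{q(D_i-q)}{D_i}=K_{ii}-\frac{\pi_i(p_i-q)^2}{D_i},$$

with equality when $D_i=D_j$. $\square$

*Proof of Theorem 3.4.* Let $A\ge1$ be a constant for which the error in Lemma 3.2 is at most $A\eta$, and take $C=5A$. Since $\eta\le\gamma_{ij}\le1$, we have $q\ge\varepsilon$, so the lemma applies. It gives

$$|\bar\kappa(e)-\bar\kappa(e')|\le2A\eta<\gamma_{ij}-2A\eta\le\bar\kappa(e)-\bar\kappa(e^*).$$

Multiplying by $1-\alpha$ proves (1). For fixed probabilities, $\eta\to0$, while Lemma 3.3 keeps every $\gamma_{ij}$ away from zero. The failure probabilities are summable, so the Borel–Cantelli lemma gives the last assertion. $\square$

*Proof of Theorem 4.1.* A set that misses $B_i$ has at most $n-n_i$ nodes, which is less than $\tilde n$ for large $n$. This proves statement 1.

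Every node has a neighbor in every community, except with probability at most $n\sum_le^{-q(n_l-1)}=O(n^{-4})$. So $\Delta(e)$ contains a between-communities edge for each within-community edge $e$. By (1), its gradient exceeds that of every within-community candidate. This proves statement 2. $\square$

## B DISCUSSION ON VARYING EDGE PROBABILITIES

Conditions (2) imply that $\limsup q<1$. They also imply that $\max_lp_l=O(q)$, since the denominator in the second condition is at least $\min(1,2\pi_i)$. In this section we assume only these two properties, and constants may depend on their bounds.

**Theorem B.1** (Order of the smallest admissible gap). *There are constants $C',c>0$ such that the following hold.*

1. *If $\gamma_{ij}\ge C'\varepsilon$, then with probability $1-O(n^{-4})$, inequality (1) holds for all the edges described in Theorem 3.4.*
2. *Suppose that $q\ge C'\varepsilon$ and $\gamma_{ij}\le c\varepsilon$, and fix $x\in B_i$. With probability tending to one, every within-community edge $e$ at $x$ violates (1) for some $e',e^*\in\Delta(e)$.*

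The original co-degree hypothesis forces $q=\Omega(\varepsilon)$. The only cases of the original statement left undecided are therefore those in which $\gamma_{ij}$ or $q$ is within a constant factor of $\varepsilon$. The example in Section 3.2 has $\gamma_{ij}=O(n^{-2})$ by Lemma 3.3, so it falls under statement 2.

We use a weighted form of the matching argument of Erdős & Rényi (1964). For versions with uniform weights, see Balachandran & Kush (2020) and Lin et al. (2026, Lemma 5.2).

**Lemma B.2.** *Let $\mu,\nu$ be probability distributions on disjoint node sets $X,Y$ of an $n$-node graph, with all atoms at most $1/m$. Suppose that the pairs in $X\times Y$ are joined independently with probabilities at least $q$, and that $qm\ge16\ln n$. Then $W(\mu,\nu)=1$ with probability $1-O(n^{-6})$.*

*Proof.* By the supply–demand theorem (Gale, 1957), a plan along edges exists unless there are $U\subseteq X$ and $U'\subseteq Y$ with no edge between them and $\mu(U)+\nu(U')>1$. By symmetry, it suffices to treat the case $\nu(U')>1/2$.

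Put $a=|U|\ge1$, and let $Z$ be $m$ times the $\nu$-mass of the neighbors of $U$. The obstruction forces $Z<s:=\min(a,m/2)$. For fixed $U$, the variable $Z$ is a weighted sum of independent indicators, with weights in $[0,1]$ that sum to $m$. Each indicator vanishes with probability at most $\tau=e^{-qa}$.

With $\theta=\tau/m$, Jensen's inequality applied to each factor gives $\mathbb E\theta^Z\le(\tau+\theta)^m\le e\tau^m$. By Markov's inequality and $m\le n$,

$$\Pr(Z<s)\le e\,m^s\tau^{m-s}\le e\,n^ae^{-qam/2}\le e\,n^{-7a}.$$

Now sum over the at most $n^a$ sets of each size $a\ge1$. $\square$

*Proof of Theorem B.1.* Suppose first that $q/\varepsilon$ exceeds a large constant. Given $x\ne y$, each node other than $x$ outside the community of $y$ lies in $\delta(x)\setminus\delta(y)$ independently, with probability at least $q(1-q)$. By (3), with probability $1-O(n^{-4})$ all these differences have at least $m=bnq$ nodes, for a constant $b>0$. Our assumption on $q$ gives $qm\ge16\ln n$.

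Condition on $\delta(x)$ and $\delta(y)$, where $(x,y)$ is an edge, $d_x\le d_y$, and both differences have at least $m$ nodes. Write $\lambda_x-\lambda_y=(1-t_{xy})(\mu-\nu)$, where $\mu$ and $\nu$ are the normalized surplus and deficit. Here $\nu$ is uniform on $Y=\delta(y)\setminus\delta(x)$. The distribution $\mu$ lives on $X=\delta(x)$ and takes its largest value throughout $\delta(x)\setminus\delta(y)$. All atoms are thus at most $1/m$.

Pairs in $X\times Y$ that contain $x$ or $y$ are edges, and the other pairs are unexposed. Lemma B.2 and a union bound show that, with probability $1-O(n^{-4})$, every edge has $W(\lambda_x,\lambda_y)\le1-t_{xy}$. Together with the upper bound of Lemma 3.1, this gives

$$t_{xy}\le\bar\kappa(x,y)\le t_{xy}+O(n^{-1/2}).\tag{5}$$

*Statement 1.* Since $\gamma_{ij}=O(q)$, a large $C'$ makes $q/\varepsilon$ large. By (4) and (5), the proof of Theorem 3.4 applies with $\varepsilon$ in place of $\eta$.

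*Statement 2.* Expose $\delta(x)$ and put $N_l=|\delta(x)\cap B_l|=n_lP_{il}+O_P(\sqrt{nq})$. Let $z$ be the first node of $\delta(x)\cap B_j$. By Chebyshev's inequality,

$$d_{xz}=nQ_{ij}+O_P(q\sqrt n),\qquad d_x=nD_i+O_P(\sqrt{nq}),\qquad d_z=nD_j+O_P(\sqrt{nq}).$$

Hence (5) gives $\bar\kappa(x,z)=K_{ij}+O_P(n^{-1/2})$.

For $v\in\delta(x)\cap B_i$, let $Z_v$ count the neighbors of $v$ in $\delta(x)\cap B_j$. These variables are independent and $\mathrm{Bin}(N_j,q)$, with variance $\sigma^2\asymp nq^2$. Put $k=\lceil N_jq-\sigma\sqrt{\ln n}/3\rceil$. For large $C'$, we have $0<k\le N_jq$ with probability tending to one.

We use the bound $\binom Nk\ge(2N)^{-1/2}e^{NH(k/N)}$, where $H$ is the binary entropy in nats (Cover & Thomas, 2006, Lemma 17.5.1). Since relative entropy is at most the $\chi^2$ divergence,

$$\Pr(Z_v=k)\ge(2N_j)^{-1/2}e^{-(k-N_jq)^2/\sigma^2}\ge(2N_j)^{-1/2}n^{-1/9}.$$

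As $N_i\asymp N_j\asymp nq\ge\sqrt n$, some $v$ has $Z_v=k$ with probability tending to one. Let $y$ be the first such node. Its pairs with $\delta(x)\setminus B_j$ are still unexposed, so

$$d_{xy}=nQ_{ii}-\sigma\sqrt{\ln n}/3+O_P(q\sqrt n).$$

Using $t_{xy}\le d_{xy}/d_x$ in (5), we obtain $\bar\kappa(x,y)\le K_{ii}-2c\varepsilon+O_P(n^{-1/2})$ for a constant $c>0$.

If $\gamma_{ij}\le c\varepsilon$, it follows that $\kappa(x,y)<\kappa(x,z)$ with probability tending to one. Take $e^*=(x,z)$. For $e=(x,y)$, the right side of (1) is negative. For any other within-community edge $e$ at $x$, inequality (1) fails with $e'=(x,y)$. $\square$

## C DISCUSSION ON TERMINATION

Take community proportions $(0.4,0.35,0.25)$, with $q=0.2$ and $p_i=p=0.22$. These values satisfy the original hypotheses for all $i\ne j$ and large $n$. With $a_i=\pi_i(p-q)$,

$$K_{ii}=q+\frac{pa_i}{q+a_i},\qquad K_{ij}=q+\frac{qa_j}{q+a_i}\quad(i<j).$$

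Thus $K_{11}$ is the largest of the six values and $K_{13}$ is the smallest, in each case by a constant margin.

With probability tending to one, the estimate of Lemma 3.2 holds and every node has neighbors in every community. A run that starts inside $B_1$ then alternates forever between edges inside $B_1$ and edges from $B_1$ to $B_3$. Such a start has probability bounded away from zero. This run never reaches $B_2$, and it never returns if $\tilde n>n-n_2$. The restriction to returned samples in Theorem 4.1 is therefore necessary.
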